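# Exchange of error between the variables of split equality mixed equilibrium problems, with applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Ma, Wang, Chang and Duan for split equality mixed equilibrium problems decreases $\|x_n-x\|^2+\|y_n-y\|^2$ for every solution $(x,y)$. We ask whether the two terms converge separately. We answer this for every pair of bounded linear coupling operators $A,B$ on infinite-dimensional real Hilbert spaces, for consistent problems and under the usual parameter conditions. When the iterates do not converge strongly, the cluster points of the fraction of the squared error carried by $x_n$ form an interval. We determine exactly which intervals occur, in terms of the angle between the ranges of $A$ and $B$ and an essential numerical range of the pair. As applications, two scalar equations and two closed convex cones can make the whole error pass back and forth between the variables forever, for an open dense set of starting points in the product of the cones. For $B=I$, the separate limits exist for all problems if and only if $A^*A$ is a compact perturbation of a multiple of the identity.

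**MSC:** 47H09; 47J25; 47A12

**Keywords:** split equality mixed equilibrium problem; Fejér monotonicity; essential numerical range; minimal angle; Hundal's example

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, with $H_1$ and $H_2$ infinite-dimensional. Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. A mapping $T$ is *nonexpansive* if it is $1$-Lipschitz. It is *semi-compact* if every bounded sequence $\{x_n\}$ with $x_n-Tx_n\to0$ has a strongly convergent subsequence.

Extending the split feasibility problem of Censor and Elfving [1], Moudafi [2] posed the split equality problem:

$$\text{find } x\in C,\ y\in Q \text{ such that } Ax=By. \tag{1.1}$$

Applied to the metric projections $P_C$ and $P_Q$, the simultaneous method of Moudafi and Al-Shemas [3] reads

$$\begin{cases}u_{n+1}=P_C(u_n-\gamma_nA^*(Au_n-Bv_n));\\ v_{n+1}=P_Q(v_n+\gamma_nB^*(Au_n-Bv_n)).\end{cases}\tag{1.2}$$

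For a bifunction $F:C\times C\to\mathbb R$ and a function $\phi:C\to\mathbb R\cup\{+\infty\}$, let $MEP(F,\phi)$ be the set of $x\in\operatorname{dom}\phi$ such that $F(x,u)+\phi(u)-\phi(x)\ge0$ for all $u\in C$. Ma, Wang, Chang and Duan [4] introduced the split equality mixed equilibrium problem. Together with the fixed point constraints given by nonexpansive mappings $T:H_1\to H_1$ and $S:H_2\to H_2$, its solution set is

$$\Gamma=\{(x,y)\in MEP(F,\phi)\times MEP(G,\varphi):\ Tx=x,\ Sy=y,\ Ax=By\},$$

where $G$ and $\varphi$ are defined on $Q\times Q$ and $Q$. They proposed the algorithm

$$\begin{cases}
F(u_n,u)+\phi(u)-\phi(u_n)+\frac1{r_n}\langle u-u_n,u_n-x_n\rangle\ge0,&\forall u\in C;\\
G(v_n,v)+\varphi(v)-\varphi(v_n)+\frac1{r_n}\langle v-v_n,v_n-y_n\rangle\ge0,&\forall v\in Q;\\
x_{n+1}=\alpha_nu_n+(1-\alpha_n)T(u_n-\rho_nA^*(Au_n-Bv_n));\\
y_{n+1}=\alpha_nv_n+(1-\alpha_n)S(v_n+\rho_nB^*(Au_n-Bv_n)).
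\end{cases}\tag{1.3}$$

Their main theorem gives weak convergence to some $(x^*,y^*)\in\Gamma$, and strong convergence when both $T$ and $S$ are semi-compact. Results of the same form for wider classes of mappings appear in [5, 6].

The argument rests on the monotonicity of $\|x_n-x\|^2+\|y_n-y\|^2$ for $(x,y)\in\Gamma$. For the individual distances, [4] records only that their upper limits exist. This suggests the following question.

*Do $\|x_n-x\|$ and $\|y_n-y\|$ converge, or can the two variables keep handing the error to each other? In particular, can $\{x_n\}$ have a strongly convergent subsequence without converging strongly?*

The second behavior is impossible for the pair $(x_n,y_n)$. Both questions concern orbits that converge only weakly. Hundal [7] constructed such an orbit for alternating projections. His example was simplified and extended in [8–10], and recently by Bauschke and Tung [11, 12]. These examples do not decide our question. For alternating projections the two sequences are asymptotic to each other, and in a product of two independent examples each distance is monotone by itself. We have not found the question treated in the literature.

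**Definition 1.1** Suppose that an orbit of (1.3) converges weakly, but not strongly, to $(x^*,y^*)$. We denote by $\Omega$ the set of cluster points of

$$\tau_n=\frac{\|x_n-x^*\|^2}{\|x_n-x^*\|^2+\|y_n-y^*\|^2}.$$

**Definition 1.2** Put

$$c(A,B)=\sup\{\langle Ax,By\rangle:\ \|Ax\|\le1,\ \|By\|\le1\}.$$

Let $W(A,B)$ be the set of $t\in[0,1]$ for which there are weakly null sequences $\{\xi_j\}\subset H_1$ and $\{\eta_j\}\subset H_2$ with

$$\|\xi_j\|^2\to t,\qquad \|\eta_j\|^2\to1-t,\qquad \|A\xi_j-B\eta_j\|\to0.$$

The number $c(A,B)$ is the cosine of Dixmier's minimal angle [13] between the ranges of $A$ and $B$. The set $W(A,B)$ is a constrained version of the essential numerical range [14]. It is empty or a compact interval. Throughout, intervals are nonempty and may be single points.

In this paper we fix $A$ and $B$, let the remaining data and the starting point vary, and prove the following classification (Theorems 3.1 and 3.2).

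| Coupling | Sets $\Omega$ that occur |
|---|---|
| $W(A,B)=\emptyset$ | none, since every orbit converges strongly |
| $W(A,B)\ne\emptyset$ and $c(A,B)<1$ | exactly the one-point subsets of $W(A,B)$ |
| $W(A,B)\ne\emptyset$ and $c(A,B)=1$ | exactly the compact subintervals of $W(A,B)$ |

When $A$ and $B$ have rank at least two, all these sets already occur for the projection method (1.2) with two cones. We also determine when semi-compactness of only one of $T,S$ suffices for strong convergence.

From Hundal [7] we borrow the idea of a cone generated by small rotations through an orthonormal sequence, lifted to rapidly decreasing heights. The new difficulty is that the constraint must be a product $C\times Q$, whose factors interact only through the prescribed operators $A$ and $B$. We synchronize the factors by small perturbations of their generators, and we control all orbits without computing any projection.

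## 2 Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. We put $H=H_1\times H_2$, $L(x,y)=Ax-By$, $\lambda_A=\|A\|^2$ and $\lambda_B=\|B\|^2$. Thus $\|L\|^2\le\lambda_A+\lambda_B$. For (1.3) we write $z_n=(x_n,y_n)$ and $w_n=(u_n,v_n)$, and we allow any starting point $z_1\in H$.

The function $\phi$ is proper, convex and lower semi-continuous, and we assume:

- (A1) $F(x,x)=0$ for $x\in C$;
- (A2) $F(x,y)+F(y,x)\le0$ for $x,y\in C$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$ for $x,y,z\in C$;
- (A4) $F(x,\cdot)$ is convex and lower semi-continuous for $x\in C$;
- (A5) for all $r>0$ and $x\in H_1$ there is $u\in\operatorname{dom}\phi$, written $u=T_rx$, such that $F(u,u')+\phi(u')-\phi(u)+\frac1r\langle u'-u,u-x\rangle\ge0$ for all $u'\in C$.

Condition (A5) says that (1.3) is well defined, and it replaces the condition used for that purpose in [4]. If $F=0$ and $\phi=0$, then $T_r=P_C$.

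We call the data $(C,Q,F,G,\phi,\varphi,T,S)$ *admissible* if $(F,\phi)$ and $(G,\varphi)$ satisfy these assumptions, $T$ and $S$ are nonexpansive, and $\Gamma\ne\emptyset$. We call the parameters *admissible* if

$$0<\inf\alpha_n\le\sup\alpha_n<1,\qquad \inf r_n>0,\qquad 0<\inf\rho_n\le\sup\rho_n<\frac2{\lambda_A+\lambda_B},$$

where $2/0=\infty$. The first three lemmas are standard.

**Lemma 2.1** *The mapping $T_r$ is single-valued, and its fixed point set is $MEP(F,\phi)$. Moreover:*

1. *$\|T_rx-\bar x\|^2\le\|x-\bar x\|^2-\|x-T_rx\|^2$ for $\bar x\in MEP(F,\phi)$.*
2. *If $u_n=T_{r_n}x_n\rightharpoonup\bar x$ and $(x_n-u_n)/r_n\to0$, then $\bar x\in MEP(F,\phi)$.*

*Proof* Let $u=T_rx$ and $u'=T_sx'$. Adding their defining inequalities and using (A2) gives

$$\Big\langle u-u',\frac{x-u}r-\frac{x'-u'}s\Big\rangle\ge0.$$

This yields single-valuedness. The description of the fixed points then follows from the definition, and (1) follows by taking $x'=u'=\bar x$. For (2), apply the inequality to $u_n$ and $u'=T_1\bar x$. In the limit we get $-\|\bar x-u'\|^2\ge0$. □

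**Lemma 2.2** ([15]) *If $T$ is a nonexpansive self-mapping of a Hilbert space, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 2.3** ([16]) *Let $\emptyset\ne\Gamma\subset H$. If $\lim\|z_n-z\|$ exists for every $z\in\Gamma$ and all weak cluster points of $\{z_n\}$ lie in $\Gamma$, then $\{z_n\}$ converges weakly to a point of $\Gamma$.*

A bounded operator between Hilbert spaces is *upper semi-Fredholm* if it has closed range and finite-dimensional kernel. By the classical singular sequence criterion (see [17]), this fails exactly when the operator maps some weakly null sequence of unit vectors to a strongly null sequence.

**Lemma 2.4**

1. *A number $t$ belongs to $W(A,B)$ if and only if, for all finite sets $X\subset H_1$, $Y\subset H_2$ and all $\sigma>0$, there are $\xi\perp X$ and $\eta\perp Y$ with $\|\xi\|^2=t$, $\|\eta\|^2=1-t$ and $\|A\xi-B\eta\|\le\sigma$.*
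2. *$W(A,B)$ is empty or a compact interval.*
3. *$W(A,B)=\emptyset$ if and only if $L$ is upper semi-Fredholm, and $0\notin W(A,B)$ if and only if $B$ is upper semi-Fredholm.*

*Proof* (1) Take sequences as in Definition 1.2. Subtract their projections onto $\operatorname{span}X$ and $\operatorname{span}Y$, which tend strongly to zero. Then rescale each component to the required norm, replacing it by $0$ if that norm is $0$. All these changes tend strongly to zero, so a sufficiently late term works. Conversely, the stated property lets us choose $\{\xi_j\}$ and $\{\eta_j\}$ recursively as bounded orthogonal sequences, and these are weakly null.

(2) The same recursive choice, with $t_j\to t$, proves closedness. For convexity, choose $(\xi,\eta)$ for $t$, and then $(\xi',\eta')$ for $t'$ with $\xi'\perp\xi$ and $\eta'\perp\eta$. The vector $\sqrt s(\xi,\eta)+\sqrt{1-s}(\xi',\eta')$ satisfies (1) for $st+(1-s)t'$, with $2\sigma$ in place of $\sigma$.

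(3) This is the singular sequence criterion. □

**Lemma 2.5** *Let $A$ and $B$ have rank at least two. There are $p\in H_1$, $q\in H_2$ and a unit vector $e\in H_3$ such that $\langle Ap,e\rangle=1$, $\langle Bq,e\rangle=-1$, and the following holds. If $c(A,B)=1$, then for every $\sigma>0$ there are $p'\in H_1$ and $q'\in H_2$ with*

$$\langle Ap',e\rangle=\langle Bq',e\rangle=0,\qquad Ap'\ne0,\qquad\|Ap'-Bq'\|\le\sigma\|Ap'\|.$$

*Proof* If $c(A,B)=1$, choose $x_j,y_j$ with $\|Ax_j\|\to1$ and $Ax_j-By_j\to0$. Passing to a subsequence, let $Ax_j\rightharpoonup e_\infty$. If $c(A,B)<1$, put $e_\infty=0$.

The kernels of $A^*$ and $B^*$ have codimension at least two, so neither contains $e_\infty^\perp$. A vector space is not the union of two proper subspaces. Hence some unit vector $e\perp e_\infty$ satisfies $A^*e\ne0$ and $B^*e\ne0$, and $p,q$ exist.

When $c(A,B)=1$, both $\langle Ax_j,e\rangle$ and $\langle By_j,e\rangle$ tend to zero. Take $p'=x_j-\langle Ax_j,e\rangle p$ and $q'=y_j+\langle By_j,e\rangle q$ with $j$ large. □

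## 3 Main results

We begin with the restrictions that every orbit obeys. Conclusion (I) is essentially the weak convergence statement of [4]. We include a proof because its estimates are needed later.

**Theorem 3.1** *Let $\{z_n\}$ be generated by (1.3) with admissible data and parameters. Then:*

*(I) $\|z_n-z\|$ is nonincreasing for every $z\in\Gamma$, and $z_n\rightharpoonup z^*$ for some $z^*\in\Gamma$.*

*(II) If the convergence is not strong, then $\Omega$ is a compact subinterval of $W(A,B)$.*

*(III) If $c(A,B)<1$, then $\lim\|x_n-x\|$ and $\lim\|y_n-y\|$ exist for every $z=(x,y)\in\Gamma$. Moreover,*

$$\lim\|x_n-x\|^2\le\|x_1-x\|^2+M\big(\|z_1-z\|^2-\lim\|z_n-z\|^2\big),\tag{3.1}$$

*and likewise for $y_n$, where $M$ depends only on $A$, $B$ and the parameters.*

*Proof* We first prove (I). Let $z=(x,y)\in\Gamma$. Put $d_n=Lw_n$, $\gamma_n=(1-\alpha_n)\rho_n$ and

$$w_n'=(u_n',v_n')=\big(T(u_n-\rho_nA^*d_n),\,S(v_n+\rho_nB^*d_n)\big).$$

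Expanding the squared norm of a convex combination, and using nonexpansiveness and Lemma 2.1, we obtain

$$\begin{aligned}
\|x_{n+1}-x\|^2\le{}&\|x_n-x\|^2-\|x_n-u_n\|^2-\alpha_n(1-\alpha_n)\|u_n-u_n'\|^2\\
&+\gamma_n\rho_n\lambda_A\|d_n\|^2-2\gamma_n\langle Au_n-Ax,d_n\rangle,\\
\|y_{n+1}-y\|^2\le{}&\|y_n-y\|^2-\|y_n-v_n\|^2-\alpha_n(1-\alpha_n)\|v_n-v_n'\|^2\\
&+\gamma_n\rho_n\lambda_B\|d_n\|^2+2\gamma_n\langle Bv_n-By,d_n\rangle.
\end{aligned}\tag{3.2}$$

Since $Ax=By$, the two inner product terms add up to $-2\gamma_n\|d_n\|^2$. So there is $b_0>0$, depending only on $A$, $B$ and the parameters, such that

$$\|z_{n+1}-z\|^2\le\|z_n-z\|^2-b_0\big(\|z_n-w_n\|^2+\|w_n-w_n'\|^2+\|d_n\|^2\big).\tag{3.3}$$

Thus $z_n-w_n$, $w_n-w_n'$ and $d_n$ tend to zero. Hence so do $z_{n+1}-z_n$, $Lz_n$, $u_n-Tu_n$ and $v_n-Sv_n$. By Lemmas 2.1 and 2.2, every weak cluster point of $\{z_n\}$ lies in $\Gamma$. Lemma 2.3 gives (I).

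For (II), we have $R=\lim\|z_n-z^*\|>0$. The vectors $(z_n-z^*)/R$ are weakly null, their norms tend to $1$, and their images under $L$ tend to $0$. Therefore $\Omega\subset W(A,B)$. Since $\tau_{n+1}-\tau_n\to0$, the compact set $\Omega$ is an interval.

For (III), the definition of $c(A,B)$ gives

$$\|d_n\|^2\ge(1-c(A,B))\big(\|Au_n-Ax\|^2+\|Bv_n-By\|^2\big).$$

By (3.2), $\|x_{n+1}-x\|^2\le\|x_n-x\|^2+M_0\|d_n\|^2$ for a constant $M_0$, and likewise for $y_n$. By (3.3),

$$b_0\sum_n\|d_n\|^2\le\|z_1-z\|^2-\lim\|z_n-z\|^2.$$

Hence both limits exist, and (3.1) holds with $M=M_0/b_0$. □

The next theorem shows that there are no other restrictions.

**Theorem 3.2** *Let $J$ be a compact subinterval of $W(A,B)$. Assume that $c(A,B)=1$ or that $J$ is a single point. Take $F=G=0$ and $\phi=\varphi=0$.*

*There are closed convex cones $C,Q$ and orthogonal projections $T,S$ onto subspaces of codimension at most two, with $T=I$ if $\operatorname{rank}A\ge2$ and $S=I$ if $\operatorname{rank}B\ge2$, such that $\Gamma=\{(0,0)\}$ and the following hold for every choice of admissible parameters.*

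*(I) The set $U$ of starting points in $C\times Q$ for which (1.3) does not converge strongly is relatively open and dense in $C\times Q$.*

*(II) $\Omega=J$ for some starting point in $U$. If $c(A,B)=1$, or if $J$ is $\{0\}$ or $\{1\}$, then $\Omega=J$ for every starting point in $U$.*

*Proof* We distinguish three cases:

- (a) $c(A,B)=1$, and $J$ is neither $\{0\}$ nor $\{1\}$;
- (b) $J=\{0\}$ or $J=\{1\}$;
- (c) $c(A,B)<1$, and $J=\{t\}$ with $0<t<1$.

**Step 1. Two inequalities for the iteration.**

Put $E_1=0$ if $\operatorname{rank}A\ge2$. Otherwise let $E_1$ be the orthogonal projection onto a two-dimensional subspace of $\ker A$. Define $E_2$ from $B$ in the same way. Set $T=I-E_1$, $S=I-E_2$ and $E=E_1\oplus E_2$, so that $LE=0$. Define operators into $H_3\times H_1\times H_2$ by

$$\tilde Ax=(Ax,E_1x,0),\qquad\tilde By=(By,0,E_2y),\qquad\tilde L(x,y)=\tilde Ax-\tilde By.$$

Both $\tilde A$ and $\tilde B$ have rank at least two. Since $E$ has finite rank, $W(\tilde A,\tilde B)=W(A,B)$. Since $\tilde ATx=(Ax,0,0)$ and $\tilde BSy=(By,0,0)$, the equality $c(A,B)=1$ implies $c(\tilde A,\tilde B)=1$.

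Let $K=C\times Q$ be any product of closed convex cones. Then $\Gamma=K\cap\ker\tilde L$, and (1.3) becomes

$$w_n=P_Kz_n,\qquad z_{n+1}=V_nw_n,\qquad V_n=I-\gamma_nL^*L-(1-\alpha_n)E,$$

where $\gamma_n=(1-\alpha_n)\rho_n$. For every $w\in H$,

$$\|V_nw\|^2\le\|w\|^2-\gamma_n(2-\gamma_n\|L\|^2)\|Lw\|^2-(1-\alpha_n^2)\|Ew\|^2.$$

Because $K$ is a cone, $\|P_Kw\|\le\|w\|$ and

$$\langle P_Kw,z\rangle\ge\langle w,z\rangle\qquad(w\in H,\ z\in K).\tag{3.4}$$

Consequently there is $b>0$ such that

$$\|w_{n+1}\|^2\le\|w_n\|^2-b\|\tilde Lw_n\|^2,\tag{3.5}$$

$$\langle w_{n+1}-w_n,z\rangle\ge-b^{-1}\|\tilde Lw_n\|\,\|\tilde Lz\|\qquad(z\in K).\tag{3.6}$$

The maps $z_1\mapsto z_n$ are nonexpansive and positively homogeneous. Hence

$$R(z_1):=\lim\|z_n\|=\lim\|w_n\|$$

is a continuous, positively homogeneous function of $z_1$.

*In Steps 2–5 we drop the tildes, writing $A,B,L$ for $\tilde A,\tilde B,\tilde L$.*

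**Step 2. Construction of the cones.**

Take $e,p,q$ from Lemma 2.5. For $k\ge1$, let $t_k$ be the midpoint of $J$ if $k$ is even, $\min J$ if $k\equiv1\pmod4$, and $\max J$ if $k\equiv3\pmod4$. Let $\nu$ be the least positive number among all $t_k$ and $1-t_k$. In case (a) we have $t_k,1-t_k\ge\nu$ for even $k$.

Put $\varepsilon_1=\nu$, and put $p_k=q_k=0$ for odd $k$. For $k=2,4,6,\dots$ in turn, set

$$\omega_k=\varepsilon_{2^{k-1}-1},\qquad\sigma_k=4^{-4^{k+1}}\omega_k.$$

In case (a), use Lemma 2.5 and rescale to find $p_k,q_k$ such that $\delta_k:=\|Ap_k\|>0$ and

$$\langle Ap_k,e\rangle=\langle Bq_k,e\rangle=0,\qquad\|Ap_k-Bq_k\|\le\sigma_k\delta_k,\qquad\delta_k+\|p_k\|+\|q_k\|\le\sigma_k.\tag{3.7}$$

In cases (b) and (c), put $p_k=q_k=0$ and $\delta_k=\sigma_k$, so that (3.7) still holds. Then define

$$\varepsilon_l=4^{-l^2}\omega_k\delta_k,\qquad\beta_l=2^l\varepsilon_l\qquad(2^{k-1}\le l<2^{k+1}).$$

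This defines $\varepsilon_l$ and $\beta_l$ for all $l\ge2$. Both sequences decrease to zero, and

$$\beta_l\le2^{-l}\varepsilon_{l-1},\qquad\sigma_k\delta_k\le\varepsilon_l,\qquad\beta_l/\omega_k\le2^{-l}\delta_k\qquad(k\text{ even},\ 2^{k-1}\le l<2^{k+1}).\tag{3.8}$$

Next, by Lemma 2.4, choose $m_k=(\xi_k,\eta_k)$ recursively for $k\ge1$ with

$$\|\xi_k\|^2=t_k,\qquad\|\eta_k\|^2=1-t_k,\qquad\|Lm_k\|\le\varepsilon_{2^{k+1}}.$$

We require also that $\xi_k\perp\xi_j$ and $\eta_k\perp\eta_j$ for $j<k$, and that

$$A\xi_k\text{ and }B\eta_k\text{ are orthogonal to }e\text{ and to }Ap_j\text{ for all }j\le k+1.\tag{3.9}$$

These are finitely many orthogonality conditions at each stage. The sequence $\{m_k\}$ is orthonormal. Put $\theta_k=\pi/2^{k+1}$ and

$$a_l=\cos(j\theta_k)m_k+\sin(j\theta_k)m_{k+1}\qquad(l=2^k+j,\ 0\le j<2^k,\ k\ge1).$$

Thus $a_{2^k}=m_k$. Writing $a_{lj}=\langle a_l,m_j\rangle\ge0$, define

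$$g_l=\sum_ja_{lj}(\xi_j+p_j)+\varepsilon_lp,\qquad h_l=\sum_ja_{lj}(\eta_j+q_j)+\varepsilon_lq\qquad(l\ge2).$$

Let $C$ and $Q$ be the closed convex cones generated by $\{g_l\}$ and $\{h_l\}$, and let $K=C\times Q$. These cones do not depend on the parameters. The heights $\varepsilon_l$ will drive the orbit along the vectors $a_l$. In case (a), the vectors $p_j,q_j$ will force the two variables to move together.

Below, the constants in $O(\cdot)$ may depend on the objects just chosen and on the parameter sequences. They do not depend on indices or on the points considered. The construction gives

$$\|(g_l,h_l)-a_l\|=O(2^{-l}),\qquad\|L(g_l,h_l)\|=O(\varepsilon_l),\qquad\langle Ag_l,e\rangle=-\langle Bh_l,e\rangle=\varepsilon_l.\tag{3.10}$$

**Step 3. Points of $K$ with small residual.**

Fix $2^k\le l<2^{k+1}$. Let $\kappa$ be the even member and $\kappa'$ the odd member of $\{k,k+1\}$, so that $2^{\kappa-1}\le l<2^{\kappa+1}$. Let $\Pi_k$ be the orthogonal projection onto $\operatorname{span}\{m_k,m_{k+1}\}$, and let $D_l$ be the convex cone generated by $a_l$ and $m_{k+1}$.

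*Claim.* Let $z\in K$, $\|z\|\le1$ and $\|Lz\|\le\beta_l$. Then there is a finite sum

$$\hat z=\sum_{j\ge k}(c_j\xi_j,c_j'\eta_j),\qquad c_j,c_j'\ge0,\qquad\text{with }\|z-\hat z\|=O(2^{-l}).\tag{3.11}$$

In case (a) its coefficients satisfy

$$|c_\kappa-c_\kappa'|=O(2^{-l}).\tag{3.12}$$

In all cases,

$$\operatorname{dist}(\Pi_kz,D_l)=O(2^{-l}).\tag{3.13}$$

To prove this, choose finite nonnegative combinations $z'=(\sum\mu_ig_i,\sum\mu_i'h_i)$ with $\|z-z'\|\le\beta_l$. Then $\|Lz'\|=O(\beta_l)$. By (3.10) and (3.8),

$$\sum_i(\mu_i+\mu_i')\varepsilon_i=\langle Lz',e\rangle=O(\beta_l),\qquad\text{so}\qquad\sum_{i<l}(\mu_i+\mu_i')=O(2^{-l}).\tag{3.14}$$

Define $\hat z$ by $c_j=\sum_{i\ge l}\mu_ia_{ij}$ and $c_j'=\sum_{i\ge l}\mu_i'a_{ij}$. These numbers vanish for $j<k$. The generators are bounded, so (3.14) gives

$$z=\hat z+\sum_{j\ge k}(c_jp_j,c_j'q_j)+O(2^{-l}).$$

The middle sum is zero in cases (b) and (c). In case (a), for even $j$ we have $c_j,c_j'\le\nu^{-1/2}\|\hat z\|$ and $\sigma_j\le4^{-4^{j+1}}\nu$. The middle sum therefore has norm at most $2^{-l}\|\hat z\|$. It follows that $\|\hat z\|=O(1)$ and that (3.11) holds. In case (a) it also follows that $c_j,c_j'=O(1)$ for even $j$.

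For (3.12), put $f=Ap_\kappa/\delta_\kappa$. By (3.7),

$$\|f\|=1,\qquad\langle Ap_\kappa,f\rangle=\delta_\kappa,\qquad\langle Bq_\kappa,f\rangle=\delta_\kappa+O(\sigma_\kappa\delta_\kappa).$$

We expand $\langle Lz',f\rangle$. The generators with $i<2^{\kappa-1}$ have $\varepsilon_i\ge\omega_\kappa$, so they contribute $O(\beta_l/\omega_\kappa)$ by (3.14). The remaining generators involve only indices $j\ge\kappa-1$, and their parts contribute as follows.

- The vectors $\xi_j,\eta_j$ contribute zero, by (3.9).
- The vectors $\varepsilon_ip,\varepsilon_iq$ contribute $O(\beta_l)$, by (3.14).
- The vectors $p_j,q_j$ with even $j\ge\kappa+2$ occur only for $i>l$, so their coefficients are $c_j,c_j'=O(1)$. For these $j$ we have $\sigma_j\le4^{-4^{j+1}}\varepsilon_l$, so they contribute $O(\varepsilon_l)$.
- The vectors $p_\kappa,q_\kappa$ have coefficients $c_\kappa+O(2^{-l})$ and $c_\kappa'+O(2^{-l})$. They contribute $\delta_\kappa(c_\kappa-c_\kappa')+O(2^{-l}\delta_\kappa+\varepsilon_l)$.

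Since $\langle Lz',f\rangle=O(\beta_l)$ and $\varepsilon_l\le\beta_l\le\beta_l/\omega_\kappa\le2^{-l}\delta_\kappa$, dividing by $\delta_\kappa$ gives (3.12).

Finally, $\Pi_ka_i\in D_l$ for every $i\ge l$. Hence both $d=c_km_k+c_{k+1}m_{k+1}$ and $d'=c_k'm_k+c_{k+1}'m_{k+1}$ lie in $D_l$. As $\langle\hat z,m_j\rangle=t_jc_j+(1-t_j)c_j'$, we have

$$\Pi_k\hat z=t_{\kappa'}d+(1-t_{\kappa'})d'+(t_\kappa-t_{\kappa'})(c_\kappa-c_\kappa')m_\kappa.$$

The last term is $O(2^{-l})$ in case (a) and zero in the other cases. This proves (3.13) and the claim.

If $z\in K\cap\ker L$ and $\|z\|\le1$, the claim applies for every $l$. The closed spans of $\{(\xi_j,0),(0,\eta_j):j\ge k\}$ decrease to $\{0\}$, so (3.11) forces $z=0$. Thus $\Gamma=\{0\}$. By Theorem 3.1 every orbit converges weakly to $0$, and $U=\{z_1\in K:R(z_1)>0\}$.

**Step 4. Proof of conclusion (I).**

By homogeneity we may consider an orbit with $\|z_1\|\le1$. By (3.5), $\sum\|Lw_n\|^2\le1/b$. Let $n_l$ be the first $n$ with $\|Lw_n\|\le\beta_l$. The sequence $\{n_l\}$ is nondecreasing, and

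$$\sum_{n<n_l}\|Lw_n\|\le\frac1{\beta_l}\sum_{n<n_l}\|Lw_n\|^2\le\frac1{b\beta_l}.$$

Sum (3.6) with $z=(g_i,h_i)$, and use (3.10) and $\varepsilon_l/\beta_l=2^{-l}$. This gives

$$\langle w_{n'},a_i\rangle\ge\langle w_n,a_i\rangle-O(2^{-l})\qquad(n\le n'\le n_l,\ i\ge l).\tag{3.15}$$

Let $2^k\le l<2^{k+1}$. Every nonzero vector of $D_l$ makes an angle at most $\theta_k$ with some unit vector in the cone generated by $a_{l+1}$ and $m_{k+1}=a_{2^{k+1}}$. By (3.13), there is therefore such a unit vector $a$ with

$$\langle w_{n_l},a\rangle\ge\cos\theta_k\,\|\Pi_kw_{n_l}\|-O(2^{-l}).$$

The two coefficients of $a$ lie in $[0,1]$, because $\langle a_{l+1},m_{k+1}\rangle\ge0$. Apply (3.15) with $l+1$ in place of $l$. Since $2^{-l}\le4^{-k}$ and $1-\cos\theta_k=O(4^{-k})$, we get

$$\|\Pi_kw_n\|\ge\langle w_n,a\rangle\ge\|\Pi_kw_{n_l}\|-O(4^{-k})\qquad(n_l\le n\le n_{l+1}).$$

Put $N_k=n_{2^k}$, $R_k=\langle w_{N_k},m_k\rangle$ and $s_k=\langle w_{N_k},m_{k+1}\rangle$. Using the last inequality at most $2^k$ times gives

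$$\|\Pi_kw_n\|\ge(R_k^2+s_k^2)^{1/2}-O(2^{-k})\qquad(N_k\le n\le N_{k+1}).\tag{3.16}$$

By (3.11) with $l=2^{k+1}$, the vector $\Pi_kw_{N_{k+1}}$ is within $O(2^{-k})$ of a nonnegative multiple of $m_{k+1}$. Since $R_k^2+s_k^2\le1$, we obtain

$$R_{k+1}\ge(R_k^2+s_k^2)^{1/2}-O(2^{-k})\ge|R_k|+\tfrac12s_k^2-O(2^{-k}).$$

As $\{R_k\}$ is bounded, it follows that

$$R_k\to R_\infty\ge0,\qquad\sum_ks_k^2<\infty,\qquad R_\infty\ge R_k-O(2^{-k}).\tag{3.17}$$

Moreover $\|w_{N_k}\|\to R(z_1)$. This is clear if $N_k\to\infty$. Otherwise $N_k$ is eventually equal to some $N$, so $w_N\in K\cap\ker L=\{0\}$ and $R(z_1)=0$. In either case $R(z_1)\ge R_\infty$.

By (3.15), $R_k\ge\langle w_1,m_k\rangle-O(2^{-k})$. By (3.4) and (3.10), $\langle w_1,m_k\rangle\ge\langle z_1,m_k\rangle-O(2^{-k})$. Homogeneity now gives

$$R(z_1)\ge\langle z_1,m_k\rangle-O(2^{-k})\|z_1\|\qquad(z_1\in H,\ k\ge1).\tag{3.18}$$

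The set $U$ is relatively open because $R$ is continuous. Given $z\in K$ and $s>0$, the points $z^{(k)}=z+s(g_{2^k},h_{2^k})$ lie in $K$. They satisfy $\|z^{(k)}-z\|\to s$ and $\langle z^{(k)},m_k\rangle\to s$. By (3.18), $z^{(k)}\in U$ for large $k$. Hence $U$ is dense.

**Step 5. Proof of conclusion (II) in cases (a) and (b).**

Let $z_1\in U$ with $\|z_1\|\le1$, and put $R=R(z_1)>0$. Then $N_k\to\infty$. We first show that $R_\infty=R$.

Let $k$ be even, and apply the claim to $z=w_{N_k}$ with $l=2^k$. The term $(c_k\xi_k,c_k'\eta_k)$ of $\hat z$ is within $O(2^{-k})$ of a multiple of $m_k$. In case (a) this is (3.12), and in case (b) the term is exactly such a multiple. For $j>k$, nonnegativity of the coefficients gives

$$\|(c_j\xi_j,c_j'\eta_j)\|^2=t_jc_j^2+(1-t_j)c_j'^2\le\nu^{-1}\langle\hat z,m_j\rangle^2.$$

By (3.15) with $i=l=2^j$, $n=N_k$ and $n'=N_{j-1}$, we have $\langle w_{N_k},m_j\rangle\le s_{j-1}+O(2^{-j})$. Thus

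$$0\le\langle\hat z,m_j\rangle\le|s_{j-1}|+O(2^{-j})+|\langle\hat z-w_{N_k},m_j\rangle|\qquad(j>k).$$

Bessel's inequality, (3.11) and (3.17) now yield

$$\|w_{N_k}-R_km_k\|^2=O\Big(4^{-k}+\sum_{j\ge k}s_j^2\Big)\to0\qquad(k\to\infty,\ k\text{ even}).$$

Hence $R_\infty=R$.

Since $\|w_n\|\to R$, it follows from (3.16) that

$$\max_{N_k\le n\le N_{k+1}}\|w_n-\Pi_kw_n\|\to0.$$

For a unit vector in $\operatorname{span}\{m_k,m_{k+1}\}$, the squared norm of the first component is a convex combination of $t_k$ and $t_{k+1}$, so it lies in $J$. As $z_n-w_n\to0$, we conclude that $\Omega\subset J$.

Also, now along all $k$,

$$\|w_{N_k}-Rm_k\|^2=\|w_{N_k}\|^2-2RR_k+R^2\to0.$$

So $\tau_{N_k}-t_k\to0$, and both endpoints of $J$ belong to $\Omega$. By Theorem 3.1(II), $\Omega=J$.

**Step 6. Proof of conclusion (II) in case (c).**

We return to the original operators, for which $c(A,B)<1$. For $s\in[0,1]$, start the algorithm at the unit vector

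$$z(s)=\Big(\sqrt{s/t}\,\xi_k,\ \sqrt{(1-s)/(1-t)}\,\eta_k\Big).$$

Then $\langle z(s),m_k\rangle=\sqrt{st}+\sqrt{(1-s)(1-t)}=1-O((s-t)^2)$. By (3.18),

$$0\le\Delta(s):=1-R(z(s))^2=O\big((s-t)^2+2^{-k}\big).$$

The limits $X(s)=\lim\|x_n\|^2$ and $Y(s)=\lim\|y_n\|^2$ exist by Theorem 3.1(III). They are continuous in $s$, because the maps $z_1\mapsto z_n$ are nonexpansive. By (3.1),

$$X(s)\le s+M\Delta(s),\qquad Y(s)\le1-s+M\Delta(s),\qquad X(s)+Y(s)=1-\Delta(s).$$

Thus, for $s$ near $t$ and $k$ large, we have $\Delta(s)\le1/2$ and

$$\frac{X(s)}{X(s)+Y(s)}=s+O\big((s-t)^2+2^{-k}\big).$$

Choose $h>0$ small and then $k$ large. The ratio is less than $t$ at $s=t-h$ and greater than $t$ at $s=t+h$, so it equals $t$ at some intermediate $s$. The starting point $P_Kz(s)$ produces the same iterates $z_n$ for $n\ge2$. It lies in $U$ and has $\Omega=\{t\}$. □

We can now answer the question of the introduction. In the next two corollaries, $A$, $B$ and an arbitrary choice of admissible parameters are fixed.

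**Corollary 3.3** *The limits $\lim\|x_n-x\|$ and $\lim\|y_n-y\|$ exist for all admissible data, all starting points and all $(x,y)\in\Gamma$ if and only if*

$$c(A,B)<1\qquad\text{or}\qquad W(A,B)\text{ has at most one point}.$$

*Proof* If $c(A,B)<1$, apply Theorem 3.1(III). If $W(A,B)$ has at most one point, then $\|x_n-x^*\|$ and $\|y_n-y^*\|$ converge, by Theorem 3.1(I) and (II). Weak convergence gives $\|x_n-x\|^2=\|x_n-x^*\|^2+\|x^*-x\|^2+o(1)$, and likewise for $y_n$. If both conditions fail, apply Theorem 3.2 with $J=W(A,B)$. □

**Corollary 3.4**

*(I) All orbits of (1.3) converge strongly for all admissible data if and only if $L$ is upper semi-Fredholm.*

*(II) All orbits of (1.3) converge strongly for all admissible data with $T$ semi-compact if and only if $B$ is upper semi-Fredholm.*

*Proof* Conclusion (I) follows from Lemma 2.4(3) and Theorems 3.1 and 3.2.

If $T$ is semi-compact, then $u_n-Tu_n\to0$ and $u_n\rightharpoonup x^*$ imply $u_n\to x^*$, and hence $x_n\to x^*$. An orbit that does not converge strongly then has $\Omega=\{0\}$. So $0\in W(A,B)$, and $B$ is not upper semi-Fredholm.

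Conversely, let $0\in W(A,B)$ and use the construction of Theorem 3.2 with $J=\{0\}$. Here $\xi_k=p_k=0$, so $C$ is the ray through $p$. Let $P$ be the orthogonal projection onto $\mathbb Rp$, and replace $T$ by $PT$. This mapping is nonexpansive and linear of finite rank, hence semi-compact. The change replaces $x_{n+1}$ by $Px_{n+1}$. Since $P_CP=P_C$, it leaves $u_n,v_n,y_n$ unchanged. For starting points in $U$, the sequence $\{y_n\}$ still converges weakly but not strongly. □

## 4 Applications

### 4.1 Application to the split equality problem

Let $0<\inf\gamma_n\le\sup\gamma_n<2/(\lambda_A+\lambda_B)$. For a small constant $\alpha>0$, the parameters $\alpha_n=\alpha$, $\rho_n=\gamma_n/(1-\alpha)$ and $r_n=1$ are admissible. If $F,G,\phi,\varphi$ vanish and $T,S$ are the identities, then the sequence $(u_n,v_n)$ of (1.3) satisfies (1.2), and $z_n-w_n\to0$. So for operators of rank at least two, the whole classification holds for (1.2). We state its extreme case.

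**Theorem 4.1** *Let $A$ and $B$ be compact operators of rank at least two whose ranges have a nonzero common vector. There are closed convex cones $C,Q$ for which $(0,0)$ is the only solution of (1.1) and the following holds. For every sequence $\{\gamma_n\}$ as above, there is a relatively open dense set of starting points in $C\times Q$ whose orbits under (1.2) satisfy:*

*(I) $\|u_n\|^2+\|v_n\|^2$ decreases to a limit $R^2$ with $R>0$.*

*(II) Each of the sequences $\{\|u_n\|\}$ and $\{\|v_n\|\}$ has the whole interval $[0,R]$ as its set of cluster points.*

*In particular, each of $\{u_n\}$ and $\{v_n\}$ has a strongly convergent subsequence, but neither converges strongly.*

*Proof* Compactness gives $W(A,B)=[0,1]$, and the common vector gives $c(A,B)=1$. Apply Theorem 3.2 with $J=[0,1]$. □

**Remark 4.2** Theorem 4.1 applies when $H_1=H_2=\ell^2$, $H_3=\mathbb R^2$, and $Ax=By$ says that the first two coordinates of $x$ and $y$ agree. For algorithm (1.3), where the projections $T$ and $S$ are available, Theorem 3.2 gives the same behavior with a single scalar equation.

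### 4.2 Application to the split mixed equilibrium problem

Let $H_3=H_2$ and $B=I$, so that the coupling is $y=Ax$. Let $s_-$ and $s_+$ be the least and greatest points of the essential spectrum of $A^*A$.

**Theorem 4.3** *Let $B=I$, and fix admissible parameters.*

*(I) As the admissible data and the starting point vary, the sets $\Omega$ that occur for (1.3) are exactly the compact subintervals of*

$$\Big[\frac1{1+s_+},\ \frac1{1+s_-}\Big].$$

*(II) The limits $\lim\|x_n-x\|$ and $\lim\|y_n-y\|$ exist for all admissible data, all starting points and all $(x,y)\in\Gamma$ if and only if $A^*A-sI$ is compact for some $s\ge0$.*

*Proof* By the spectral theorem, the limits of $\|A\xi_j\|^2$ along weakly null sequences of unit vectors form the interval $[s_-,s_+]$. This is the essential numerical range of $A^*A$; see [14].

For sequences as in Definition 1.2 with $B=I$, we have $\|A\xi_j\|^2\to1-t$. Hence $t>0$ and $(1-t)/t\in[s_-,s_+]$. Conversely, let $\{\xi_j\}$ be weakly null unit vectors with $\|A\xi_j\|^2\to s$. Then the vectors $(\xi_j,A\xi_j)/\sqrt{1+s}$ show that $1/(1+s)\in W(A,I)$. So $W(A,I)$ is the displayed interval.

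If $A\ne0$, then $c(A,I)=1$. If $A=0$, the interval is $\{1\}$. In both cases (I) follows from Theorems 3.1 and 3.2. Finally, $s_-=s_+=s$ holds exactly when $A^*A-sI$ is compact, so (II) follows from Corollary 3.3. □

**Remark 4.4** Invertibility of the coupling does not prevent the exchange of error. For $A=\operatorname{diag}(1,2,1,2,\dots)$ on $\ell^2$ and $B=I$, there are two cones for which the fraction of the squared error carried by the first variable of (1.2) has cluster set $[1/5,1/2]$.
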